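# Second-Order Methods with Polylogarithmic Iteration Bounds for ℓ₁-Regularized Quadratic Problems with M-Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many linear systems a second-order method needs in order to minimize the sum of a convex quadratic and an ℓ₁ term when the Hessian is an M-matrix of order $n$. The block active-set method, and the corrected variant of Byrd, Chin, Nocedal and Oztoprak, are shown to cycle on such a problem. We then give two methods whose iteration counts are polylogarithmic on every problem in the class. The accuracy $\varepsilon$ is measured componentwise, relative to an a priori bound on the displacement caused by the regularizer. The first method is a deterministic Newton iteration that takes $O(\log^2(1/\varepsilon))$ steps, with an absolute constant, and also applies to H-matrices. The second is a randomized active-set method that uses only principal submatrices of the Hessian and solves $O(\log^3 n\,\log^2(1/\varepsilon))$ systems in expectation. Both allow any separable convex Lipschitz regularizer. The best earlier bound known to us with logarithmic dependence on conditioning, obtained for nonnegativity constraints, grows like $n^{1/3}$.

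## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in\mathbb R^n}\ \tfrac12x^TQx+q^Tx+\sum_{i=1}^n g_i(x_i),\tag{1.1}$$

where each $g_i:\mathbb R\to\mathbb R$ is convex and Lipschitz continuous with constant $\mu>0$. The principal example is $g_i(t)=\mu|t|$. We are interested in the case where $Q$ is an M-matrix, as it is in discretized obstacle and two-phase membrane problems and in sparse estimation on graphs.

Byrd, Chin, Nocedal and Oztoprak [5] derive a family of second-order methods for ℓ₁ regularization from a semi-smooth Newton iteration. Their aim is to accelerate convergence by changing many entries of the active set at once. Their block active-set method descends from a method for M-matrices [1, 10], but even for these matrices the known guarantees are slow. For nonnegativity constraints, the block method terminates in $O(n)$ steps [3, 10], and its iteration count does grow under mesh refinement [17]. Vladu [19] obtained $\tilde O(n^{1/3})$ steps for the same problem, with symmetric $Q$, by an interior point method. Smoothing methods have bounds that are polynomial in a condition number [4]; see [15] for recent work on path following for more general complementarity problems.

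We show that polylogarithmically many steps suffice in the worst case. For an M-matrix, the regularizer moves each coordinate of the minimizer by at most the corresponding entry of $v=\mu Q^{-1}\mathbf 1$. We give two methods that compute $x$ with $|x-x^*|\le\varepsilon v$, for $0<\varepsilon\le1/3$.

The first gives fractional values to the weights that select the generalized Jacobian in [5], and smooths the residual accordingly. After two initial linear solves it takes at most $9(1+2\ln(1/\varepsilon))^2$ Newton steps, whatever the dimension and the data (Theorem 4.1).

The second retains the discrete form of an active-set method. Each step fixes some variables and solves for the others, and the fixed sets are corrected in blocks according to the signs of the multipliers. It takes $O(\log^3n\,\log^2(1/\varepsilon))$ such steps in expectation (Theorem 6.2). Its main component is a block active-set method for bound constraints that relaxes the bounds at random and then tightens them (Theorem 5.1).

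Some change to the methods of [5] is needed, because both of their basic block methods can cycle on a tridiagonal M-matrix (Proposition 3.1).

*Notation.* Inequalities, absolute values, maxima and minima of vectors are componentwise. The vector of ones is $\mathbf 1$. We assume $n\ge2$ and exact real arithmetic. Constants in $O(\cdot)$ are absolute.

## 2 A Maximum Principle

Let $Q$ have a positive diagonal. Its comparison matrix $\langle Q\rangle$ has the same diagonal and the off-diagonal entries $-|Q_{ij}|$. We call $Q$ an *H-matrix* if $\langle Q\rangle$ has a nonnegative inverse, and an *M-matrix* if in addition $Q=\langle Q\rangle$.

We work with the optimality conditions of (1.1),

$$Qx^*+q+s^*=0,\qquad s_i^*\in\partial g_i(x_i^*),\quad i=1,\dots,n.\tag{2.1}$$

Symmetry of $Q$ is not assumed unless stated. Given an H-matrix, fix a vector $v>0$ with

$$\langle Q\rangle v\ge\mu\mathbf 1,\qquad\text{and define}\qquad\|d\|_v=\max_i|d_i|/v_i.\tag{2.2}$$

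The smallest choice is $v=\mu\langle Q\rangle^{-1}\mathbf 1$, which costs one linear solve. System (2.1) has a unique solution, because the map with components $\operatorname{prox}_{g_i/Q_{ii}}(x_i-(Qx+q)_i/Q_{ii})$ is a contraction in this norm.

**Lemma 2.1** *Let $Q$ be an H-matrix, let $d\ne0$, and let the index $i$ attain the maximum in $\|d\|_v$. Then*

$$\operatorname{sgn}(d_i)\,(Qd)_i\ge\mu\|d\|_v.$$

**Proof.** The left side is at least $Q_{ii}|d_i|-\sum_{j\ne i}|Q_{ij}||d_j|\ge\|d\|_v(\langle Q\rangle v)_i$. □

In particular $\|d\|_v\le\|Qd\|_\infty/\mu$. Since $|s_i^*|\le\mu$, the unregularized solution $-Q^{-1}q$ satisfies

$$\|x^*+Q^{-1}q\|_v\le1.\tag{2.3}$$

Our task is to reduce this error from $1$ to $\varepsilon$.

With the smallest $v$, conversion to other norms is inexpensive. For a symmetric M-matrix, $\|d\|_2\le\mu\sqrt n\,\|d\|_v/\lambda_{\min}(Q)$, so conditioning enters our bounds only through a logarithm. For the five-point Dirichlet Laplacian on the unit square, comparison with the function $t(1-t)/2$ gives $v\le(\mu/8)\mathbf 1$ on every mesh.

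For the ℓ₁ problem, an accurate point also yields the exact solution. Suppose that $\|x-x^*\|_v\le\varepsilon$ and that $|x_i^*|>2\varepsilon v_i$ whenever $x_i^*\neq0$. Then $x_i^*$ has the sign of $x_i$ if $|x_i|>\varepsilon v_i$, and vanishes otherwise. One more linear solve gives $x^*$.

## 3 The Block Active-Set Method Can Cycle

We recall Algorithm 3.1 of [5], which treats $g_i(t)=\mu|t|$. Each index carries a label $P$, $N$ or $A$, initially according to whether $x_i^0$ is positive, negative or zero. Given $x$ and $w=Qx+q$, the labels are updated simultaneously:

- $P$ becomes $A$ if $x_i<0$, and $N$ becomes $A$ if $x_i>0$;
- $A$ becomes $P$ if $w_i\le-\mu$, and becomes $N$ if $w_i\ge\mu$.

The next iterate satisfies $x_i=0$ on $A$, $w_i=-\mu$ on $P$, and $w_i=\mu$ on $N$. The corrected method, Algorithm 4.1 of [5], returns to $A$ every variable that moves from zero in the direction opposite to its label, and recomputes the step.

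Cycling is discussed in [5] for matrices that are not M-matrices. It also occurs for M-matrices.

**Proposition 3.1** *Both methods cycle with period six from $x^0=(0,0,0,-9,-8)$ when $\mu=1$, $q=(0,-11,0,11,0)$, and $Q$ is tridiagonal with diagonal $(1,2,2.1,2,1)$ and off-diagonal entries $-1$.*

**Proof.** The matrix is the Laplacian of a path with one diagonal entry increased, so it is a positive definite M-matrix. Substitution verifies the following iterates.

| $k$ | labels defining $x^k$ | $x^k$ | $w^k$ |
|---|---|---|---|
| 0 | $AAANN$ | $(0,0,0,-9,-8)$ | $(0,-11,9,1,1)$ |
| 1 | $APNNN$ | $(0,2.5,-5,-14,-13)$ | $(-2.5,-1,1,1,1)$ |
| 2 | $PPNNN$ | $(18,19,10,1,2)$ | $(-1,-1,1,1,1)$ |
| 3 | $PPAAA$ | $(8,9,0,0,0)$ | $(-1,-1,-9,11,0)$ |

Every variable that leaves zero takes its predicted sign, so no correction is made. The problem and both methods are invariant under reversing the order of the coordinates and changing all signs. This operation maps row 0 to row 3, so three more iterations return to row 0. □

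## 4 A Newton Method with Fractional Weights

At a point of nondifferentiability, the Newton matrix of [5] has rows $\delta_iQ_{i:}+(1-\delta_i)e_i^T$. The methods developed there take $\delta_i\in\{0,1\}$, so that each variable is fixed or free. We use rows of the same form at every index, with a weight $1-\delta_i$ that decays exponentially with the distance from the kink.

Smoothing by convolution is standard; see Chen and Mangasarian [6]. The stability of exponential terms on boxes has been exploited in matrix scaling [9]. Here Lemma 2.1 keeps the full Newton step inside such a box, with no loss in dimension or conditioning.

Let $h_i$ be the right derivative of $g_i$, and let $\nu_i$ be its Stieltjes measure, which has mass at most $2\mu$. Let $\phi(y)=\frac12e^{-|y|}$ and $\Phi(y)=\int_{-\infty}^y\phi$. For $\eta>0$, writing $y=(t-u)/(\eta v_i)$, define

$$h_i(t,\eta)=h_i(-\infty)+\int\Phi(y)\,d\nu_i(u),\qquad b_i(t,\eta)=\int\phi(y)\,d\nu_i(u).\tag{4.1}$$

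Then $|h_i(t,\eta)|\le\mu$ and $\partial_th_i(t,\eta)=b_i(t,\eta)/(\eta v_i)$. For the ℓ₁ term these functions are

$$b_i(t,\eta)=\mu e^{-|t|/(\eta v_i)},\qquad h_i(t,\eta)=\operatorname{sgn}(t)\,\big(\mu-b_i(t,\eta)\big).$$

The smoothed residual and its Jacobian are

$$F_i(x,\eta)=(Qx+q)_i+h_i(x_i,\eta),\qquad G(x,\eta)=Q+\operatorname{diag}\Big(\frac{b_i(x_i,\eta)}{\eta v_i}\Big).\tag{4.2}$$

Up to row scaling, $G$ has the form described above, with $\delta_i=\eta v_i/(\eta v_i+b_i)$.

> **Algorithm 4.1: Newton Method with Fractional Weights**
>
> Set $L=2\ln(1/\varepsilon)$ and $\eta=5/2$. Compute $x$ with $\|Qx+q\|_\infty\le\mu/4$.
>
> **while** $\eta>\varepsilon^2$:
>
> 1. Compute $d$ with $G(x,\eta)d=-F(x,\eta)+r$, where $\|r\|_\infty\le\mu\eta/50$.
> 2. Set $x\leftarrow x+d$.
> 3. Set $\eta\leftarrow\max\{\varepsilon^2,\ \eta\,e^{-1/(9(L+1))}\}$.
>
> **end(while)**

**Theorem 4.1** *Let $Q$ be an H-matrix, let $v$ satisfy (2.2), let each $g_i$ be convex and $\mu$-Lipschitz, and let $0<\varepsilon\le1/3$. Algorithm 4.1 performs at most $9(1+2\ln(1/\varepsilon))^2$ iterations and returns $x$ with $\|x-x^*\|_v\le\varepsilon$.*

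**Proof.** Note that $L>2$ and $\varepsilon^2=e^{-L}$. The number of iterations is

$$\lceil9(L+1)(L+\ln(5/2))\rceil\le9(L+1)^2.$$

Define

$$\omega_i(x,\eta)=\mu\eta+b_i(x_i,\eta),\qquad\rho(x,\eta)=\max_i\frac{|F_i(x,\eta)|}{\omega_i(x,\eta)}.$$

We show that $\rho\le1/2$ whenever the loop condition is tested. Initially this holds because $|F_i|\le5\mu/4$ and $\omega_i\ge5\mu/2$.

*The Newton step.* At an index attaining $\|d\|_v$, Lemma 2.1 gives

$$|(Gd)_i|\ge(\mu+b_i/\eta)\|d\|_v=\omega_i\|d\|_v/\eta.$$

Thus $G$ is nonsingular, and the step satisfies $\|d\|_v\le\beta\eta$ with $\beta=1/2+1/50$.

Since $\ln\phi$ is 1-Lipschitz, changing $t$ by $\eta v_i\tau$ multiplies $b_i(t,\eta)$ by a factor between $e^{-|\tau|}$ and $e^{|\tau|}$. Integrating the change in $\partial_th_i$ along the step, we obtain for every $i$

$$|F_i(x+d,\eta)|\le|r_i|+b_i(x_i,\eta)\int_0^\beta(e^\tau-1)\,d\tau.$$

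Also $\omega_i(x+d,\eta)\ge e^{-\beta}\omega_i(x,\eta)$. Therefore

$$\rho(x+d,\eta)\le e^\beta\big(\tfrac1{50}+e^\beta-1-\beta\big)<\tfrac13.\tag{4.3}$$

*The reduction of $\eta$.* Hold $x$ fixed, and let a prime denote differentiation with respect to $\ln\eta$. The derivatives of the integrands in (4.1) are $-y\phi(y)$ and $|y|\phi(y)$. Considering $|y|\le L$ and $|y|>L$ separately shows that

$$|y|\phi(y)\le L\phi(y)+\tfrac12Le^{-L}.$$

Because $\eta\ge e^{-L}$, both $|F_i'|$ and $|b_i'|$ are at most $Lb_i+\mu Le^{-L}\le L\omega_i$. Hence $|\omega_i'|\le(L+1)\omega_i$, and

$$|(F_i/\omega_i)'|\le(L+1)\,(1+|F_i/\omega_i|).$$

By Gronwall's inequality, Step 3 multiplies $1+\rho$ by at most $e^{1/9}<9/8$. Together with (4.3), this restores $\rho\le1/2$.

*The final error.* At termination $\eta=e^{-L}$. Let $\Delta=\|x-x^*\|_v>0$ be attained at index $i$. The construction is symmetric under a change of signs, so we may assume $x_i-x_i^*=\Delta v_i$. We have $s_i^*\le h_i(-\infty)+\nu_i((-\infty,x_i^*])$. Lemma 2.1 and the bound $\rho\le1/2$ give

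$$\mu\Delta\le F_i-h_i(x_i,\eta)+s_i^*\le\frac{\mu\eta}2+\int\Big(\tfrac12\phi(y)-\Phi(y)+\mathbb 1_{\{u\le x_i^*\}}\Big)d\nu_i(u),$$

where $y=(x_i-u)/(\eta v_i)$.

For $u>x_i^*$ the integrand is nonpositive, since $\Phi\ge\phi$. For $u\le x_i^*$ we have $y\ge\Delta/\eta>0$, and the integrand equals $\frac32\phi(y)\le\frac34e^{-\Delta/\eta}$. Thus

$$\Delta\le\tfrac12\eta+\tfrac32e^{-\Delta/\eta}.$$

If $\Delta>L\eta$, the right side is at most $2\eta<L\eta$, a contradiction. We conclude that $\Delta\le Le^{-L}\le e^{-L/2}=\varepsilon$. □

The theorem also covers the constraint $x\ge0$ when $Q$ is an M-matrix. The multipliers of that problem lie in $[0,\|q\|_\infty]$, so $g_i(t)=\mu\max\{-t,0\}$ is an exact penalty for any positive $\mu\ge\|q\|_\infty$.

Since inexact steps are allowed, the iteration bound leads to a bound on total work.

**Corollary 4.2** *Let $g_i(t)=\mu|t|$, and let $Q$ be a symmetric, weakly diagonally dominant H-matrix with $m$ nonzeros. Let $\kappa$ be the condition number of $\langle Q\rangle$, and let $0<\varepsilon\le1/3$. A point with $|x-x^*|\le\varepsilon\mu\langle Q\rangle^{-1}\mathbf 1$ can be computed with an expected number of operations at most*

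$$m\,\Big(\log\frac{n\kappa(2+\|q\|_\infty/\mu)}{\varepsilon}\Big)^{O(1)},$$

*where an exponential or logarithm counts as one operation.*

**Proof.** Spielman and Teng [18] solve a symmetric weakly diagonally dominant system to relative energy-norm error $\epsilon'$ in $O(m\log^{O(1)}n\,\log(1/\epsilon'))$ expected operations. The relative Euclidean residual is then at most $\epsilon'$ times the square root of the condition number.

Use this solver to find $v$ with $\mu\mathbf 1\le\langle Q\rangle v\le2\mu\mathbf 1$ and to find the initial point. Then run Algorithm 4.1 with tolerance $\varepsilon/2$. Each matrix $G$ is symmetric and diagonally dominant. Its condition number is $O(\kappa/\varepsilon^2)$, because $b_i\le\mu\le Q_{ii}v_i$ and $\lambda_{\min}(Q)\ge\lambda_{\min}(\langle Q\rangle)$. Finally, $\|F\|_\infty\le2\mu$, so Step 1 requires only $\log(1/\epsilon')=O(\log(n\kappa/\varepsilon))$. □

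Nearly linear work was known for graph Laplacians with nonnegativity constraints [8], and almost linear work for general convex flow problems [7]. Those algorithms use specialized graph data structures. Algorithm 4.1 needs only a linear solver.

## 5 A Randomized Block Active-Set Method

We now turn to methods in which each variable is either fixed or free. In this section $Q$ is an M-matrix and $v$ is any positive vector with $Qv>0$. Given $c\in\mathbb R^n$ and bounds $l\le u$, where $l_i=-\infty$ and $u_i=+\infty$ are allowed, we seek $x$ such that $w=Qx+c$ satisfies

$$l\le x\le u,\qquad w_i\ge0\ \text{ if }x_i<u_i,\qquad w_i\le0\ \text{ if }x_i>l_i.\tag{5.1}$$

We denote the solution by $X(l,u)$. For disjoint index sets $A$ and $B$, a *subspace solve* computes the point $z=z(A,B)$ with $z_i=l_i$ on $A$, $z_i=u_i$ on $B$, and $(Qz+c)_i=0$ elsewhere.

The basic procedure updates the solution after a small decrease in the upper bounds. As in [5], an inner loop corrects each trial step. The nesting is that of the policy iteration of Hoffman and Karp [12], which is applied to double obstacle problems in [3].

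> **Algorithm 5.1: Tightening the Upper Bounds**
>
> Input: $x=X(l,\bar u)$, a number $\sigma>0$, and new bounds $u$ with $l<u\le\bar u\le u+\sigma v$.
>
> Set $B=\{i:x_i\ge u_i\}$.
>
> **Repeat** until Step 3 removes no index:
>
> 1. Set $A=\{i\notin B:x_i\le l_i+\sigma v_i\}$.
> 2. **Repeat** until no index is removed: compute $z=z(A,B)$ and $w=Qz+c$, and remove from $A$ all $i$ with $w_i<0$.
> 3. Remove from $B$ all $i$ with $w_i>0$.
>
> Return $z$.

The lower bounds are tightened by the same procedure after the change of variables $x\mapsto-x$.

Either loop can be long if many bounds are nearly active. We prevent this by shifting the bounds at random. Exponential shifts have served a related purpose in the simplex method [13] and in graph decomposition [16].

Let $C=\ln(2n)$. Let $\xi_i,\xi_i'$, $i=1,\dots,n$, be independent exponential variables of mean one, each conditioned to be at most $C$. Define the relaxed bounds

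$$l_i^\eta=l_i-\eta(2C-\xi_i)v_i,\qquad u_i^\eta=u_i+\eta(2C-\xi_i')v_i.\tag{5.2}$$

> **Algorithm 5.2: Block Active-Set Method with Random Bounds**
>
> Draw $\xi,\xi'$. Set $x=-Q^{-1}c$ and $\eta=\Delta/C$, where $\Delta$ is a given number with $l-\Delta v\le x\le u+\Delta v$.
>
> **while** $2C\eta>\varepsilon$:
>
> 1. Set $\sigma=2C\eta/(2C+1)$.
> 2. Update $x$ by Algorithm 5.1, tightening $u^\eta$ to $u^\sigma$.
> 3. Update $x$ in the same way, tightening $l^\eta$ to $l^\sigma$.
> 4. Set $\eta\leftarrow\sigma$.
>
> **end(while)**

**Theorem 5.1** *Let $Q$ be an M-matrix, let $v>0$ satisfy $Qv>0$, and let $0<\varepsilon\le\Delta$. Algorithm 5.2 always returns $x$ with $\|x-X(l,u)\|_v\le\varepsilon$. The expected number of subspace solves is*

$$O\big(\log^3n\,\log(2\Delta/\varepsilon)\big).$$

*If there are no finite upper bounds, it is $O(\log^2n\,\log(2\Delta/\varepsilon))$.*

The proof has two parts. A loop can be long only if some inactive bound is extremely close to active, or a random walk is likely to meet many nearly active bounds before an active one. The shifts (5.2) make both events rare.

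### 5.1 Analysis of the Two Loops

Translate the variables by $-Q^{-1}c$, divide variable $i$ by $v_i$, and divide row $i$ by $Q_{ii}v_i$. This does not alter the decisions of the algorithms. It allows us to assume

$$v=\mathbf 1,\qquad w=x-\Pi x,$$

where $\Pi\ge0$ has row sums less than one. Then $X(l,u)$ is the unique fixed point of the monotone contraction

$$T(x)=\min\{u,\max\{l,\Pi x\}\}.$$

A *supersolution*, $y\ge T(y)$, satisfies $y\ge X(l,u)$, and a *subsolution* satisfies the reverse inequality. This comparison principle includes fixed variables (equal bounds) and free variables (infinite bounds). It shows that $X$ is nondecreasing in the bounds, and that moving the bounds by at most $\sigma$ moves $X$ by at most $\sigma$.

Consider the random walk that moves from $i$ to $j$ with probability $\Pi_{ij}$ and is killed with the remaining probability. Given a *gap vector* $a\in[0,\infty]^n$, put

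$$Z=\{i:a_i=0\},\qquad D=\{i:0<a_i\le\sigma\}.$$

Let $p_i(k)$ be the probability that the walk started at $i$ visits at least $k$ distinct indices of $D$ before it enters $Z$ or is killed. The starting index counts as visited.

**Lemma 5.2** *Let $Z\cup D\supseteq S_1\supseteq S_2\supseteq\cdots\supseteq Z$. Suppose that vectors $d^k\ge0$ satisfy*

$$d^k_i=a_i\quad(i\in S_k),\qquad d_i^k\le(\Pi d^k)_i\quad(i\notin S_k\setminus S_{k+1}).\tag{5.3}$$

*If $S_{k+1}=S_k$, then $d^k=0$. Otherwise, some index $i$ satisfies $0<a_i\le\sigma p_i(k)$.*

**Proof.** If $S_{k+1}=S_k$, then $0\le d^k\le\Pi d^k$, which forces $d^k=0$.

In general, the sets $R_k=S_k\setminus S_{k+1}$ are disjoint subsets of $D$. Assign $d^k$ the value zero after killing. Along the walk, $d^k$ is a bounded submartingale until $R_k$ is reached, and it vanishes on $Z$. By optional stopping, $d^k_i$ is at most the expectation of $d^k$ at the first visit to $R_k$, counted only when that visit precedes entry into $Z$.

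On $R_k$ we have $d^k=a=d^{k-1}$ if $k\ge2$, and on $R_1$ we have $d^1\le\sigma$. Induction and the strong Markov property give

$$d_i^k\le\sigma\Pr\nolimits_i\big(\text{the walk visits }R_k,\dots,R_1\text{ in this order before entering }Z\big)\le\sigma p_i(k).$$

If $R_k\neq\emptyset$, apply this inequality at any $i\in R_k$, where $d_i^k=a_i>0$. □

Now fix a call of Algorithm 5.1, with $l,u,\bar u$ denoting its input bounds. Let $\hat x=X(l,u)$, so that

$$\hat x\le x\le\hat x+\sigma\mathbf 1.\tag{5.4}$$

Starting from $B_1=\{i:x_i\ge u_i\}$, define $y^k$ and $B_{k+1}$ for every $k\ge1$ by

$$\begin{gathered}y_i^k=u_i\quad(i\in B_k),\qquad y_i^k=\max\{l_i,(\Pi y^k)_i\}\quad(i\notin B_k),\\ B_{k+1}=\{i\in B_k:(\Pi y^k)_i\ge u_i\}.\end{gathered}\tag{5.5}$$

**Lemma 5.3** *We have*

$$x\ge y^1\ge y^2\ge\cdots\ge\hat x.\tag{5.6}$$

*The $k$-th inner loop of Algorithm 5.1 satisfies the hypotheses of Lemma 5.2 with $a=y^k-l$, and ends at $y^k$. The outer loop satisfies them with $a=u-\hat x$, and ends at $\hat x$. Each loop makes at most $n+1$ passes.*

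**Proof.** On $B_1$ we have $x_i\ge u_i$. Elsewhere $x_i<\bar u_i$, so $x_i=\max\{l_i,(\Pi x)_i\}$. Hence $x$ is a supersolution of the system defining $y^1$. Likewise $y^k$ is a supersolution of the system defining $y^{k+1}$, because $y_i^k=u_i>\max\{l_i,(\Pi y^k)_i\}$ on $B_k\setminus B_{k+1}$. The vector $\hat x$ is a subsolution of all these systems. This proves (5.6).

*The inner loop.* Let $B=B_k$ and $y=y^k$. Let $S_j$ be the set $A$ at the beginning of pass $j$, and put $z^j=z(S_j,B)$ and $d^j=y-z^j$. Since $y$ is a supersolution of the system defining $z^j$, we have $d^j\ge0$. Clearly $d^j=a$ on $S_j$.

The set $Z=\{i:y_i=l_i\}$ is disjoint from $B$. By (5.4) and (5.6), $y\le x\le y+\sigma\mathbf 1$, and so $Z\subseteq S_1\subseteq Z\cup D$. An index $i\in Z$ is never removed, since $(\Pi z^j)_i\le(\Pi y)_i\le l_i$.

On $Z\cup B$ we have $d_i^j=0$. At any other index $y_i=(\Pi y)_i$, while $z_i^j\ge(\Pi z^j)_i$ unless $i$ is removed in pass $j$. Thus (5.3) holds, and by Lemma 5.2 the loop ends at $y$. Step 3 therefore produces $B_{k+1}$.

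*The outer loop.* Take $S_k=B_k$ and $d^k=y^k-\hat x\ge0$, so that $d^k=a$ on $S_k$. Now $Z=\{i:\hat x_i=u_i\}$, and (5.4) gives $Z\subseteq B_1\subseteq Z\cup D$. An index $i\in Z$ is never removed, since $(\Pi y^k)_i\ge(\Pi\hat x)_i\ge u_i$. At such an index $d_i^k=0$.

If $i\notin Z$ and $i\notin B_k\setminus B_{k+1}$, then

$$\hat x_i=\max\{l_i,(\Pi\hat x)_i\},\qquad y_i^k\le\max\{l_i,(\Pi y^k)_i\}.$$

Subtraction gives $d_i^k\le(\Pi d^k)_i$. Thus (5.3) holds, and the loop ends at $\hat x$.

In either loop, every pass except the last removes an index. □

### 5.2 The Effect of the Random Shifts

In one iteration of Algorithm 5.2, each bound moves by at most $2C(\eta-\sigma)=\sigma$. The initial point solves the initial relaxed problem. By Lemma 5.3 and induction, every call of Algorithm 5.1 therefore receives a valid input, which is the exact solution for the preceding bounds. These bounds, and the new ones, have the form (5.2) with deterministic parameters that are at least $\sigma$.

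**Lemma 5.4** *Fix a call of Algorithm 5.1 within Algorithm 5.2. Let $a=u-\hat x$, or let $a=y^k-l$ for a fixed $k$. For every fixed index set $S$, integer $m\ge1$ and $\gamma>0$,*

$$\Pr\big(a_i>0\text{ for all }i\in S,\text{ and }a_i\le\gamma\sigma\text{ for at least }m\text{ indices }i\in S\big)\le2(1-e^{-\gamma})^m.$$

**Proof.** Indices at which the relevant bound is infinite can be dropped from $S$.

Suppose first that $a=y^k-l$. Replace the lower bounds on $S$ by $-\infty$, both in $x=X(l,\bar u)$ and in the recursion (5.5), and let $\tilde y^k$ be the resulting $k$-th vector. It does not depend on $(\xi_i)_{i\in S}$.

If $a>0$ on $S$, then by (5.6) all of $x,y^1,\dots,y^k$ lie strictly above $l$ on $S$. They therefore satisfy their defining equations with those bounds deleted. Uniqueness and induction show that the two recursions have the same sets $B_1,\dots,B_k$, and that $y^k=\tilde y^k$.

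On the event in question we thus have, by (5.2),

$$a_i=\eta'(t_i-\xi_i),\qquad i\in S,$$

where $\eta'\ge\sigma$ is deterministic and the numbers $t_i$ do not depend on $(\xi_i)_{i\in S}$. Condition on all the other random variables. The event requires that $\xi_i<t_i$ for every $i\in S$, and that the set

$$J=\{i\in S:\xi_i\ge t_i-\gamma\}$$

have at least $m$ elements.

Suppose for the moment that the $\xi_i$, $i\in S$, are untruncated exponentials. Given $J$, they are independent. By memorylessness, each $i\in J$ satisfies $\xi_i<t_i$ with conditional probability at most $1-e^{-\gamma}$. The requirement is then met with probability at most $(1-e^{-\gamma})^m$. Truncation conditions on an event of probability at least $1-ne^{-C}=1/2$, so it at most doubles this bound.

If $a=u-\hat x$, delete the upper bounds on $S$ instead. This leaves $\hat x$ unchanged whenever $a>0$ on $S$, and the same argument applies to the variables $\xi_i'$. □

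**Proof of Theorem 5.1.** The algorithm returns $X(l^\eta,u^\eta)$ with $2C\eta\le\varepsilon$. These bounds are within $\varepsilon$ of the original ones, which proves the error estimate. The number of iterations is at most $\lceil(2C+1)\ln(2\Delta/\varepsilon)\rceil$. It remains to bound the cost of one call of Algorithm 5.1.

Fix its outer loop, or one of its inner loops, and let $a$ be the gap vector. The matrix $\Pi$ does not depend on the shifts, so we may first fix a trajectory of the walk. Suppose that the trajectory visits $k$ distinct indices of $D$ before entering $Z$. Then, for some $t\le n$, the event of Lemma 5.4 occurs with $m=k$, $\gamma=1$, and $S$ equal to the first $t$ distinct indices of the trajectory. Summing over $t$ and averaging over trajectories gives

$$\mathbb E\,p_i(k)\le2n\lambda^k,\qquad\lambda=1-e^{-1}.$$

Lemma 5.4 with $S=\{i\}$ also gives $\Pr(0<a_i\le\gamma\sigma)\le2\gamma$.

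If the loop makes more than $k$ passes, Lemma 5.2 supplies an index with $0<a_i\le\sigma p_i(k)$. For this index, either $0<a_i\le\gamma\sigma$ or $p_i(k)>\gamma$. Taking $\gamma=\lambda^{k/2}$ and using Markov's inequality, we find

$$\Pr(\text{more than }k\text{ passes})\le2n\gamma+2n^2\lambda^k/\gamma\le4n^2\lambda^{k/2}.\tag{5.7}$$

Choose $k=O(\log n)$ so that the right side is at most $(n+2)^{-3}$. A call has one outer loop and at most $n+1$ inner loops. Except with probability $(n+2)^{-2}$, it therefore uses at most $k^2$ subspace solves. It never uses more than $(n+1)^2$, so its expected cost is at most $k^2+1$.

If there are no finite upper bounds, then in each call either the outer loop or every inner loop makes a single pass. The expected cost is then at most $k+1$. Multiplying by the number of calls proves both estimates. □

## 6 An Orthant-Based Method with a Trust Region

Orthant-based methods [2, 5] replace the ℓ₁ term by a linear function determined by the current signs, and keep the next iterate in the corresponding orthant. We use the same kind of model, but minimize it over a box that may extend across the kinks. For the ℓ₁ term, one can take $s=\mu\operatorname{sgn}(x)$ below.

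> **Algorithm 6.1: Orthant-Based Method with a Trust Region**
>
> Set $x=-Q^{-1}q$ and $\theta=1$.
>
> **while** $\theta>\varepsilon$:
>
> 1. Choose $s_i\in\partial g_i(x_i)$ for each $i$.
> 2. Set $c=q+s$, $\ l=x-\frac12\theta v$, $\ u=x+\frac12\theta v$.
> 3. Replace $x$ by the output of Algorithm 5.2, run with $\Delta=3$, tolerance $\theta/4$, and fresh random shifts.
> 4. Set $\theta\leftarrow3\theta/4$.
>
> **end(while)**

The model may have the wrong slope in many coordinates, yet its minimizer halves the error bound. This fact is related to the scaling and proximity arguments of [11, 14].

**Lemma 6.1** *Let $Q$ be an M-matrix, let $v$ satisfy (2.2), and suppose that $\|x-x^*\|_v\le\theta$. The solution $\hat x$ of (5.1) with the data of Step 2 satisfies $\|\hat x-x^*\|_v\le\theta/2$.*

**Proof.** Let $d=\hat x-x^*$, and suppose that $\|d\|_v>\theta/2$. Let $i$ attain the norm. We treat $d_i>0$; the other sign is symmetric.

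First, $\hat x_i>x_i^*+\theta v_i/2\ge x_i-\theta v_i/2=l_i$, so $(Q\hat x+q+s)_i\le0$. Second, $x_i^*<\hat x_i-\theta v_i/2\le x_i$, so convexity gives $s_i^*\le s_i$. By (2.1),

$$(Qd)_i=(Q\hat x+q)_i+s_i^*\le s_i^*-s_i\le0.$$

This contradicts Lemma 2.1. □

**Theorem 6.2** *Let $Q$ be an M-matrix, let $v$ satisfy (2.2), let each $g_i$ be convex and $\mu$-Lipschitz, and let $0<\varepsilon\le1/3$. Algorithm 6.1 always returns $x$ with $\|x-x^*\|_v\le\varepsilon$. Every linear system that it solves has a principal submatrix of $Q$ as its matrix, and the expected number of systems is*

$$O\big(\log^3n\,\log^2(1/\varepsilon)\big).$$

**Proof.** We prove by induction that $\|x-x^*\|_v\le\theta$. This holds initially by (2.3).

Since $\|s-s^*\|_\infty\le2\mu$, Lemma 2.1 shows that the point $-Q^{-1}c$ is within distance $2$ of $x^*$ in the norm $\|\cdot\|_v$. It is thus within distance $3$ of $x$, so $\Delta=3$ is admissible. By Lemma 6.1 and Theorem 5.1, the new error is at most $\theta/2+\theta/4$, which completes the induction.

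There are $O(\log(1/\varepsilon))$ iterations, and $\theta>\varepsilon$ in each of them. Conditional on the earlier iterations, Theorem 5.1 bounds the expected cost of Step 3 by $O(\log^3n\,\log(24/\varepsilon))$. Summing these bounds proves the result. □

## 7 Final Remarks

For quadratic problems with M-matrices, a separable convex Lipschitz regularizer increases the number of linear systems by only a polylogarithmic factor. With fractional weights the count is independent of the dimension, in the norm (2.2). With random shifts of the bounds, a polylogarithmic count is attained by subspace solves alone.

All of the upper bounds rest on a maximum principle. They do not cover general positive definite Hessians, or the nonquadratic loss functions considered in [5]. Algorithm 6.1 also differs from the methods of [5] in that it fixes variables near the boundary of a trust region, instead of at zero. We have not shown that the powers of the logarithms are optimal, and we have not tested the methods numerically. Their parameter schedules are designed for the worst case, and an implementation would probably benefit from choosing them adaptively.
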